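# ON THE GLOBAL CONVERGENCE OF THE INEXACT GAUSS-NEWTON METHOD FOR RANDOMLY PERTURBED UNDERDETERMINED COMPLEX SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global convergence theorem for the inexact Gauss-Newton method on $m$ homogeneous polynomial equations of a common degree $d\ge2$ in $j$ complex unknowns. The system is an arbitrary, possibly singular, one with supremum at most $1$ on the unit sphere, plus a Gaussian perturbation of size $\nu\in(0,1]$. We assume that $m\le\alpha j$ for some $\alpha<1$ and that $j-m$ exceeds an absolute constant. With probability at least $1-e^{-2j}$, the method with sufficiently small step sizes and forcing terms converges from a uniformly random initial point to a nonzero regular solution. The step sizes, the forcing terms and the iteration bound do not depend on $j$ or $m$. If $d$ exceeds a bound depending only on $\alpha$ and $\nu$, no damping is needed: the classical Gauss-Newton method reaches relative residual $\varepsilon$ in $O_{\alpha,\nu}(d)+\log_2\log_2(1/\varepsilon)$ iterations.

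**Keywords.** Gauss-Newton method; Global convergence; Restricted convergence domain; Smoothed analysis; Underdetermined system.

## 1. Introduction

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb C^j\to\mathbb C^m$ and $m<j$. The standard iteration for (1.1) is the Gauss-Newton method

$$x_{n+1}=x_n-F'(x_n)^\dagger F(x_n), \tag{1.2}$$

in which $\dagger$ denotes the Moore-Penrose inverse. Its damped and inexact version is

$$x_{n+1}=x_n-\tau_nF'(x_n)^\dagger\big(F(x_n)-r_n\big), \tag{1.3}$$

with step sizes $\tau_n>0$ and residuals $r_n$. Forcing terms $\lambda_n$ that control the residuals go back to Dembo, Eisenstat and Steihaug [11]. We use Ypma's affine invariant control [21],

$$\|F'(x_n)^\dagger r_n\|\le\lambda_n\|F'(x_n)^\dagger F(x_n)\|. \tag{1.4}$$

The local and semilocal theory of these methods is well developed. Shub and Smale [18] treated surjective derivatives, and Beltrán and Pardo [4] estimated the average radius of convergence for random underdetermined systems. Derivatives of constant rank are studied in [10, 20, 23], and inexact steps under a majorant condition in [12]. All these results need a good initial point. Regularized variants converge globally to a zero if $F'$ is assumed uniformly nondegenerate on a level set [17, 22].

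Argyros and George [2] aimed to widen the choice of initial points for singular equations by imposing majorant conditions only on a restricted domain containing the iterates. With $P(x):=F'(x)^\dagger F'(x)$, they also assume

$$\|(I-P(x))(x-x^*)\|\le\theta\|x-x^*\|,\qquad\theta<1, \tag{1.5}$$

near a solution $x^*$. If the rank is constant, then $P$ is continuous. Letting $x$ approach $x^*$ along $\ker F'(x^*)$ then shows that (1.5) forces $F'(x^*)$ to be injective. So this hypothesis excludes underdetermined systems.

The vector in (1.5) is nevertheless the starting point of the present study. If the components of $F$ are homogeneous of degree $d\ge2$, then $x^*=0$ is a singular solution, and Euler's identity gives

$$F'(x)^\dagger F(x)=d^{-1}P(x)x. \tag{1.6}$$

Up to a scalar factor, a Gauss-Newton step therefore adds to $x$ a multiple of $(I-P(x))(x-x^*)$. This vector field expands volume on the complex level sets of $F$, which limits how strongly the iterates can concentrate on a small set. The set where $F'$ is badly conditioned is very small when $j-m$ is proportional to $j$. We use these two facts to *prove* that the iterates stay in a restricted domain with dimension-free bounds.

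Our result concerns Gaussian perturbations of arbitrary homogeneous systems of a common degree, with $m\le\alpha j$ and $j-m$ larger than an absolute constant. For every $\alpha<1$, a suitably damped method (1.3) with small forcing terms finds a nonzero solution from a random point, except with exponentially small probability. The number of iterations does not depend on the dimensions. For large degree the same is true of (1.2) itself. The initial points in question typically violate the Kantorovich condition (Example 5.3).

The closest global results come from the work on Smale's 17th problem. Continuation methods solve random square systems in average polynomial time [5, 14] and in smoothed polynomial time [7]. They apply to underdetermined systems after linear equations are added. Their step bounds grow with the dimension; the bound in [9], for example, is $O(j^3d^2\log(jd))$. Armentano and Shub [3] studied the homotopy underlying the damped Newton method for square systems and left its polynomial average cost open in general. For real Gaussian systems, Montanari and Subag analysed gradient descent for small $m/j$ [15], and gave polynomial time algorithms using second derivatives that allow $m/j\to1$ [16]. We know of no earlier dimension-free global theorem for (1.2) or (1.3) on Gaussian polynomial systems that covers every ratio $m/j<1$. Unlike the continuation results, ours does not cover square systems.

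Two ideas in the proof are borrowed. The infinitesimal volume identity (4.1) belongs to the theory of Liouville and gradient-Hamiltonian flows in Kähler geometry [6, 13]. The use of a controlled measure to keep trajectories away from a singular set is classical; see [1]. Our contribution is a version for the discrete iteration that is uniform in dimension and degree, together with the probability estimates that make it effective.

Section 2 contains the model and auxiliary results. The main results are stated in Section 3 and proved in Section 4. Examples follow in Section 5 and the conclusion in Section 6.

## 2. Preliminaries

Norms are Euclidean or operator norms, and a star on a matrix or in a product such as $p^*u$ denotes the adjoint. Let $d\ge2$, $\delta:=1/d$ and $k:=j-m$.

Let $\bar F:\mathbb C^j\to\mathbb C^m$ have homogeneous polynomial components of degree $d$, with $\|\bar F(z)\|\le1$ for $\|z\|=1$. Nothing else is assumed about $\bar F$. For $0<\nu\le1$, set

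$$F=\bar F+\frac{\nu}{\sqrt j}\,G,\qquad G_i(x)=\sum_{|b|=d}\sqrt{\frac{d!}{b!}}\;\chi_{i,b}\,x^b, \tag{2.1}$$

where the $\chi_{i,b}$ are independent standard complex Gaussian variables. Thus $G$ has the Kostlan distribution, which is invariant under unitary changes of variables [8]. At a unit vector the perturbation has mean square norm $\nu^2m/j$.

We fix a sufficiently large absolute constant $C_0$, assume $1\le m\le j-C_0$, and put

$$K:=(C_0/\nu)^2,\qquad\kappa:=K^{8j/k}. \tag{2.2}$$

The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$.

Let $\mathbb P$ be the projective space of $\mathbb C^j$, with unitarily invariant probability measure $\operatorname{vol}$. We use the same letter for a nonzero vector and its class. The metric $\operatorname{dist}$ is $\sqrt d$ times the angle between complex lines. The *relative residual* is

$$R(x):=\|F(x)\|/\|x\|^d .$$

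At a unit vector $z$ we use the chart $u\mapsto z+u/\sqrt d$, $u\in z^\perp$. The point with coordinate $u$ has distance $\sqrt d\arctan(\|u\|/\sqrt d)\le\|u\|$ from $z$. Define

$$f_z(u):=F(z+u/\sqrt d),\qquad B(z):=\max_{\|u\|\le3}\|f_z(u)-f_z(0)\|,$$

and let $\sigma(z)$ be the $m$-th singular value of $f_z'(0)$. The restricted domains in $\mathbb P$ are

$$\begin{aligned}
D_0&:=\{z:\ R(z)\le\kappa/4,\ B(z)\le\kappa/4,\ \sigma(z)\ge2/\kappa\},\\
D_1&:=\{z:\ \max_{\|u\|\le1}\|f_z(u)\|\le\kappa,\ \sigma(z)\ge1/\kappa\},\\
D_2&:=\{z\in D_1:\ R(z)\ge\kappa^{-8}\}.
\end{aligned}$$

If $f=f_z$ is bounded by $\kappa$ on the unit ball, Cauchy's estimates give, for $\|u\|\le1/2$,

$$\|f'(0)\|\le\kappa,\qquad\|f''(0)\|\le2\kappa,\qquad\|f(u)-f(0)-f'(0)u\|\le2\kappa\|u\|^2. \tag{2.3}$$

**Lemma 2.1.** *Every point within distance $\kappa^{-3}$ of $D_0$ belongs to $D_1$. The function $R$ is $\kappa$-Lipschitz along geodesics contained in $D_1$.*

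**Proof.** Let $z\in D_0$. Since $\sqrt d\arctan(3/\sqrt d)>3/2$, we have $R\le\kappa/2$ within distance $3/2$ of $z$. Hence $\|f_w(u)\|\le e^{1/2}\kappa/2\le\kappa$ if $\operatorname{dist}(z,w)\le1/2$ and $\|u\|\le1$.

A unit speed geodesic through a unit vector $w$ has the form $U_tw$, where the unitary map $U_t$ rotates $w$ towards a unit vector $v\perp w$ through the angle $t/\sqrt d$. The operator $L_t=F'(U_tw)U_t|_{w^\perp}/\sqrt d$ has $m$-th singular value $\sigma(U_tw)$. At $t=0$,

$$\frac{d}{dt}F(U_tw)=f_w'(0)v,\qquad\frac{d}{dt}L_t\xi=f_w''(0)[v,\xi]-(v^*\xi)F(w).$$

Wherever $f_w$ is bounded by $\kappa$ on the unit ball, (2.3) shows that $R$ and $\sigma$ change at rates at most $\kappa$ and $3\kappa$, respectively. Both assertions follow. ∎

For $0<h\le1/2$, define $\Phi_h:\mathbb P\to\mathbb P$ by $\Phi_h(z)=z-hP(z)z$. By (1.6), this is the exact step (1.3) with $\tau_n=hd$. For unit $z$ with $F(z)\ne0$, put

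$$\Omega(z):=\frac{\det\big(F'(z)F'(z)^*\big)}{d^{m+1}\|F(z)\|^{2m}}.$$

**Lemma 2.2.** *Let $f=f_z$ and suppose that $f'(u)$ is surjective. With all functions evaluated at $u$, set*

$$M=f'f'^*,\qquad g=f-\delta f'u,\qquad p=f'^\dagger g,\qquad q=\|p\|^2,$$

$$\beta=\frac{1-p^*u}{\delta+q},\qquad c=1-\delta\beta,\qquad\eta=f'^\dagger f'u+\beta p.$$

*In the chart at $z$, the map $\Phi_h$ and, up to a constant factor, the density of $\Omega\,d\operatorname{vol}$ are*

$$\varphi_h(u)=\frac{u-h\eta}{1-hc},\qquad\mu(u)=\frac{(\delta+q)\det M}{(1+\delta\|u\|^2)^{k}\,\|f\|^{2m}}, \tag{2.4}$$

*whenever the denominators are nonzero.*

**Proof.** Let $w=z+u/\sqrt d$. Euler's identity gives

$$F'(w)(tz+\xi)=d\,t\,g+\sqrt d\,f'\xi\qquad(t\in\mathbb C,\ \xi\perp z).$$

Since $g=f'p$, the image of $F'(w)^*$ consists of the vectors $(p^*\xi)z+\xi/\sqrt d$ with $\xi\in\operatorname{im}f'^*$. We have $\eta\in\operatorname{im}f'^*$ and $p^*\eta=p^*u+\beta q=c$. So $cz+\eta/\sqrt d$ lies in this image. Moreover,

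$$F'(w)(cz+\eta/\sqrt d)=d\,c\,g+f'u+\beta g=d\,f=F'(w)w.$$

Thus $P(w)w=cz+\eta/\sqrt d$, which gives $\varphi_h$.

Next, $F'(w)F'(w)^*=dM+d^2gg^*$ has determinant $d^{m+1}(\delta+q)\det M$. Normalizing $w$ contributes the factor $\|w\|^{2m}$ to $\Omega$, and $\operatorname{vol}$ has density proportional to $\|w\|^{-2j}$. Since $\|w\|^2=1+\delta\|u\|^2$, we obtain $\mu$. ∎

For $z\in D_1$, the case $u=0$ gives

$$\varphi_h(0)=-\gamma p,\qquad\gamma:=\frac{h}{\delta+(1-h)q},\qquad\|P(z)z\|^2=\frac q{\delta+q},\qquad\frac{R(z)}{\kappa}\le\|p\|\le\kappa R(z). \tag{2.5}$$

If $\gamma\le1$ and $\gamma\|p\|\le1/2$, then (2.3) yields

$$\operatorname{dist}(z,\Phi_hz)\le\gamma\|p\|,\qquad R(\Phi_hz)\le\big(1-\gamma+2\kappa^3\gamma^2R(z)\big)R(z). \tag{2.6}$$

Now consider an inexact step with $h=\tau_n/d\le1/2$ and $\lambda_n<1$. It differs from the exact one by at most $\lambda_nh\|P(x_n)x_n\|$, and the exact iterate has norm at least $\|x_n\|/2$. Hence, with $z=x_n/\|x_n\|$,

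$$\operatorname{dist}(x_{n+1},\Phi_hx_n)\le4\sqrt d\,\lambda_nh\|P(z)z\|. \tag{2.7}$$

The last lemma collects the probability estimates. We use Dudley's inequality, Gaussian concentration and the volume bound for nets; see [19].

**Lemma 2.3.** *Fix a unit vector $z$. Evaluate $R,B,\sigma$ at $z$ and $M$ at $u=0$, and let $\mathcal B$ be the event that $B>K$ or $\sigma<2/\kappa$. Then:*

(a) $\Pr(\max\{R,B\}>t)\le e^{-jt}$ *for $t\ge C$.*

(b) $\mathbb E[\max\{1,\det M\}\mathbf 1_{\mathcal B}]\le(C\nu^{-2}K^{-4})^j$.

(c) $\mathbb E[1/\det M]\le(e/\nu^2)^j$.

(d) *$R$ is independent of $(B,\sigma,M)$, and* $\mathbb E[R^{-2m}\mathbf 1_{\{\kappa^{-8}\le R\le\kappa\}}]\le(C\nu^{-2})^j\log\kappa$.

**Proof.** By unitary invariance we may take $z$ to be a coordinate vector. Then $f_z(0)$ and $f_z-f_z(0)$ involve disjoint sets of coefficients and are independent. The entries of $f_z(0)$ and $f_z'(0)$ are independent complex Gaussians of variance $\nu^2/j$, with means determined by $\bar F$.

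(a) The vector of weighted monomials in (2.1), evaluated at $z+u/\sqrt d$, has norm $(1+\delta\|u\|^2)^{d/2}\le e^{\|u\|^2/2}$. By Cauchy's estimate it is $C$-Lipschitz on $\|u\|\le3$. So the Gaussian process

$$\operatorname{Re}\,y^*G(z+u/\sqrt d),\qquad\|y\|\le1,\ \|u\|\le3,$$

has variance at most $C$, and its increments have standard deviation at most $C(\|y-y'\|+\|u-u'\|)$. The index set has real dimension at most $4j$. By Dudley's inequality the expected supremum is at most $C\sqrt j$. The supremum exceeds its mean by $s$ with probability at most $e^{-s^2/C}$. The contribution of $\bar F$ to $f_z$ is at most $e^{9/2}$, and (a) follows.

(b) We have $\|f_z'(0)\|\le B$, so $\det M\le B^{2m}$. Integrating (a) gives $\mathbb E\max\{1,B\}^{4j}\le C^j$. By the Cauchy-Schwarz inequality, the event $B>K$ contributes at most $(Ce^{-K/2})^j$.

Let $t=2/\kappa$, and take a $(t/K)$-net of the unit sphere of $\mathbb C^m$ with at most $(3K/t)^{2m}$ points. If $B\le K$ and $\sigma<t$, then $\|y^*f_z'(0)\|\le2t$ for some $y$ in the net. For fixed $y$, bounding the Gaussian density by its maximum shows that this has probability at most

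$$\frac{j^{j-1}}{(j-1)!}\Big(\frac{2t}{\nu}\Big)^{2(j-1)}\le e^j\Big(\frac{2t}\nu\Big)^{2(j-1)}.$$

Since $2(k-1)\ge k$ and $\kappa^k=K^{8j}$, we get

$$\Pr(B\le K,\ \sigma<t)\le(C\nu^{-2}K^2)^j\kappa^{-k}=(C\nu^{-2}K^{-6})^j.$$

On this event $\det M\le K^{2j}$. This proves (b).

(c) The determinant is the product of the squared distances of the rows of $f_z'(0)$ from the spans of the preceding rows. Given those rows, the $i$-th factor is $\nu^2/j$ times the squared norm of a shifted standard Gaussian vector in $\mathbb C^{j-i}$. A shift increases this norm stochastically, so the reciprocal of the factor has conditional mean at most $j/(\nu^2(j-i-1))$. The product of these bounds is at most $\nu^{-2m}j^m/m!\le(e/\nu^2)^j$.

(d) Independence was noted above. The density of $f_z(0)$ is at most $(j/\pi\nu^2)^m$. In polar coordinates, the expectation is therefore at most $2m(j^m/m!)\nu^{-2m}\log(\kappa^9)$. ∎

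## 3. Global Convergence

Fix parameters

$$0<\tau\le d\,\kappa^{-C_0},\qquad0<\tau'\le1,\qquad\lambda:=d^{-1/2}\exp(-\kappa^{C_0}). \tag{3.1}$$

For a sequence satisfying (1.3) and (1.4), let $n_*$ be the first index with $R(x_n)\le\kappa^{-6}$. We call the sequence *admissible* if

- $\lambda_n\le\lambda$ for all $n$;
- $\tau_n=\tau$ for $n<n_*$;
- $\tau'\le\tau_n\le1$ for $n\ge n_*$.

The residuals may be chosen with full knowledge of $F$. If $\tau=\tau'\le1$, a constant step size is admissible.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $1\le m\le j-C_0$ and $0<\nu\le1$. Let $F$ be given by (2.1), and let $x_0$ be uniformly distributed on the unit sphere of $\mathbb C^j$, independently of $F$. Put*

$$\kappa=(C_0/\nu)^{16j/(j-m)}$$

*and fix parameters as in (3.1). With probability at least $1-e^{-2j}$, every admissible sequence starting at $x_0$ satisfies the following for all $0<\varepsilon<1/2$.*

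(a) *We have $n_*\le2\kappa^6d/\tau$. For each $n$, the matrix $F'(x_n)$ has rank $m$, and*

$$\|F'(x_n)^\dagger\|\le\kappa\,d^{-1/2}\|x_n\|^{1-d}.$$

(b) *The sequence converges to a point $x^*\ne0$ with $F(x^*)=0$ and $\operatorname{rank}F'(x^*)=m$. Moreover,*

$$\|x_n-x^*\|\le8\kappa R(x_n)\|x_n\|\quad\text{for each }n\ge n_*.$$

(c) *$R(x_n)\le\varepsilon$ whenever $n\ge n_*+C_0(d+\log(1/\varepsilon))/\tau'$.*

(d) *If $\tau_n=1$ and $\lambda_n\le\lambda R(x_n)$ for $n\ge n_*$, then $R(x_{n+1})\le\kappa^4R(x_n)^2$ for $n\ge n_*+C_0d$, and*

$$R(x_n)\le\varepsilon\quad\text{whenever}\quad n\ge n_*+C_0d+\log_2\log_2(1/\varepsilon).$$

If $m\le\alpha j$, then $\kappa\le(C_0/\nu)^{16/(1-\alpha)}$, so all these bounds are uniform in $j$ and $m$. Since (3.1) restricts only the ratio $\tau/d$, the classical method is covered when the degree is large.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $d\ge\kappa^{C_0}$. With probability at least $1-e^{-2j}$, the undamped method (1.2) converges to a nonzero solution at which $F'$ has rank $m$. Its relative residuals converge quadratically, and*

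$$R(x_n)\le\varepsilon\quad\text{whenever}\quad n\ge3\kappa^6d+\log_2\log_2(1/\varepsilon).$$

Let $N=m\binom{j+d-1}{d}$ be the number of coefficients of $F$.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, take $r_n=0$, $\tau=\min\{1,d\kappa^{-C_0}\}$, and full steps from $n_*$ on. With probability at least $1-e^{-2j}$,*

$$R(x_n)\le\varepsilon\quad\text{whenever}\quad n\ge\kappa^{C_0+7}d+\log_2\log_2(1/\varepsilon).$$

*Each iteration costs $O(N)$ arithmetic operations. In particular, for $m\le\alpha j$ and fixed $\alpha<1$, $\nu$, $d$ and $\varepsilon$, the total cost is linear in $N$.*

**Remark 3.4.** (a) By Markov's inequality, with probability at least $1-e^{-j}$ over $F$, the conclusions hold for all initial points outside a subset of the sphere of measure at most $e^{-j}$. This subset may depend on $\tau$, but not on the residuals.

(b) For $\bar F=0$ and $\nu=1$ we obtain the usual Kostlan model. By unitary invariance, the theorem then holds for every fixed unit vector $x_0$, and the algorithm is deterministic.

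(c) For fixed $\alpha$, the bound of Corollary 3.3 is polynomial in $1/\nu$. For fixed $\nu$, it is polynomial in $j$ and $d$ as long as $j-m\ge\max\{C_0,j/\log j\}$.

(d) If $A$ is injective and $J$ is surjective, then $(AJ)^\dagger=J^\dagger A^\dagger$. So the convergence statements also apply to the rank-deficient systems $AF(x)=0$, which may contain any number of redundant equations.

## 4. Proofs

### 4.1. One exact step

The following lemma holds for every homogeneous system $F$ of degree $d$. We write $\operatorname{Jac}$ for the real Jacobian with respect to $\operatorname{vol}$.

**Lemma 4.1.** *There is an absolute constant $a\ge21$, independent of $C_0$, such that the following holds for $0<h\le\kappa^{-3a}$ and $z\in D_2$.*

(a) $\operatorname{dist}(z,\Phi_hz)\le\kappa^ah$ *and* $R(\Phi_hz)\le(1-h\kappa^{-5})R(z)$.

(b) *If $\operatorname{dist}(z,w)\le\kappa^{-a}$, then* $\operatorname{dist}(\Phi_hz,\Phi_hw)\le(1+\kappa^ah)\operatorname{dist}(z,w)$.

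(c) *The map $\Phi_h$ is smooth near $D_2$ and injective on $D_2$.*

(d) $\Omega(\Phi_hz)\operatorname{Jac}\Phi_h(z)\ge\exp(-j\kappa^ah^2)\,\Omega(z)$.

**Proof.** By (2.5), $\kappa^{-18}\le q\le\kappa^4$ at $u=0$. Hence $h/(2\kappa^4)\le\gamma\le2h\kappa^{18}$. Then (2.6) gives $R(\Phi_hz)\le(1-\gamma/2)R(z)$, and (a) follows.

For the other assertions, work in the chart at $z$ on the ball $U=\{\|u\|\le\kappa^{-10}\}$. By Cauchy's estimates, $f$ and its first three derivatives are bounded by $C\kappa$ on $U$. Therefore, on $U$,

$$\|f'^\dagger\|\le2\kappa,\qquad\min\{\|f\|,\|g\|\}\ge\kappa^{-8}/2,\qquad q\ge\kappa^{-19}.$$

Call a scalar, vector or operator valued function on $U$ *controlled* if it and its first two real derivatives have norm at most $\kappa^C$. Sums, products and adjoints of controlled functions are controlled. So is the inverse of a controlled function, provided the inverse has norm at most $\kappa^C$. These rules involve no dimensional constants. They show that

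$$M^{\pm1},\quad\|f\|^{\pm2},\quad p,\quad(\delta+q)^{\pm1},\quad\beta,\quad c,\quad\eta$$

are controlled, uniformly in $\delta\in(0,1/2]$. We take $a$ larger than all the exponents $C$ arising in this proof by at least $10$.

By (2.4), for $u\in U$ and $0\le t\le h$,

$$\|\varphi_t(u)-u\|\le\kappa^Ct,\qquad\|D\varphi_t(u)-I\|\le\kappa^Ct,$$

and the first two $t$-derivatives of $\varphi_t$ and $D\varphi_t$ are bounded by $\kappa^C$.

The metric in the chart is

$$\frac{\|\xi\|^2}{1+\delta\|u\|^2}-\frac{\delta|u^*\xi|^2}{(1+\delta\|u\|^2)^2}.$$

On $\|u\|\le1$ it is uniformly equivalent to the Euclidean metric and $C$-Lipschitz in $u$. So $\varphi_h$ increases the lengths of curves in $U$ by a factor of at most $1+\kappa^Ch$. Applying this to the geodesic from $z$ to $w$ proves (b).

The bound on $D\varphi_h-I$ makes $\varphi_h$ injective on $U$. By (a), a point of $D_2$ with the same image as $z$ lies within $2\kappa^ah$ of $z$, hence in $U$. This proves (c).

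To prove (d), put

$$\Psi(t)=\log\mu(\varphi_t(0))+\log\det\nolimits_{\mathbb R}D\varphi_t(0)-\log\mu(0).$$

We must show that $\Psi(h)\ge-j\kappa^ah^2$. Derivatives of logarithms of determinants are traces, and a trace is at most the dimension times the operator norm. The preceding bounds thus give $|\Psi''|\le j\kappa^C$ on $[0,h]$. Since $\Psi(0)=0$, it suffices to prove that $\Psi'(0)\ge0$.

Let $\partial$ denote the complex linear part of the differential, and let

$$V=\frac{d\varphi_t}{dt}\Big|_{t=0}=cu-f'^\dagger f'u-\beta p.$$

Then $\Psi'(0)=2\operatorname{Re}\big(\operatorname{tr}\partial V+\partial\log\mu[V]\big)$, evaluated at $u=0$. At this point

$$\beta=\frac1{\delta+q},\qquad c=\beta q,\qquad V=-\beta p,\qquad f'p=f.$$

Since $f$ is holomorphic, $\partial(f'^*)=0$. Differentiating $p=f'^*M^{-1}g$ and $\beta$ gives

$$\partial p[\xi]=(1-\delta)f'^\dagger f'\xi-f'^\dagger f''[p,\xi],\qquad\partial\beta[p]=-c-\beta^2\partial q[p].$$

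Set $T=\operatorname{tr}(f'^\dagger f''[p,\cdot])$, so that $\partial\log\det M[p]=T$. The chart has complex dimension $j-1$, and we obtain

$$\begin{aligned}
\operatorname{tr}\partial V&=(j-1)c-m+c+\beta^2\partial q[p]-\beta(1-\delta)m+\beta T,\\
\partial\log\mu[V]&=-\beta T-\beta^2\partial q[p]+\beta m.
\end{aligned}$$

The sum is $jc-m(1-\delta\beta)=(j-m)c$. Hence

$$\Psi'(0)=2(j-m)\|P(z)z\|^2\ge0, \tag{4.1}$$

which completes the proof. ∎

### 4.2. The exceptional initial points

Let $h=\tau/d$. We take $C_0\ge8(a+16)$, so that Lemma 4.1 applies. Put

$$\ell=\lfloor\kappa^{-a-4}/h\rfloor\ge1,\qquad L=\lceil\kappa^6/h\rceil,\qquad z_n=\Phi_h^n(x_0).$$

Stop the exact orbit at the first index $n_1$ at which one of the following occurs:

- *failure:* $\ell$ divides $n_1$ and $z_{n_1}\notin D_0$;
- *success:* failure does not occur, and $R(z_{n_1})\le\kappa^{-7}$.

We test membership in $D_0$ only at multiples of $\ell$ so that the number of tests does not grow as $h\to0$.

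**Lemma 4.2.** *With probability at least $1-e^{-2j}$, the orbit stops with success, $n_1\le L$, the points $z_0,\dots,z_{n_1}$ lie within distance $\kappa^{-4}$ of $D_0$, and $z_n\in D_2$ for $n<n_1$.*

**Proof.** Suppose that $z_0\in D_0$. A point of the orbit that lies within $\kappa^{-4}$ of $D_0$, and at which we do not stop, belongs to $D_2$ by Lemma 2.1. By Lemma 4.1(a), $\ell$ steps from such points cover a distance of at most $\ell\kappa^ah\le\kappa^{-4}$. Induction gives the last two assertions, whether the orbit ends in success or in failure. It also gives

$$R(z_n)\le R(z_0)\exp(-nh\kappa^{-5})\qquad(n\le n_1).$$

Since $\kappa e^{-\kappa}\le\kappa^{-7}$, we have $n_1\le L$.

If such an orbit fails, then $n_1\ge1$, and Lemma 2.1 gives $R(z_{n_1})\ge\kappa^{-7}-\kappa^{a+1}h\ge\kappa^{-8}$. So $z_{n_1}$ belongs to

$$E:=\{z\in D_2\setminus D_0:\ R(z)\le\kappa/4\}.$$

Fix $F$ and $\omega>0$, and let $S=\{z\in D_0:\Omega(z)\ge\omega\}$. Let $S_i$ be the set of points of $S$ whose orbit fails at time $i\ell$. By Lemma 4.1(c), $\Phi_h^{i\ell}$ is injective on $S_i$. Since $L\kappa^ah^2\le1$, Lemma 4.1(d) and the change of variables formula give

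$$\int_E\Omega\,d\operatorname{vol}\ \ge\ \int_{S_i}(\Omega\circ\Phi_h^{i\ell})\operatorname{Jac}\Phi_h^{i\ell}\,d\operatorname{vol}\ \ge\ e^{-j}\omega\operatorname{vol}(S_i).$$

There are at most $L/\ell\le\kappa^{a+11}$ possible values of $i$. Hence the set of initial points whose orbit does not end in success has volume at most

$$\operatorname{vol}(\mathbb P\setminus S)+\kappa^{a+11}e^j\omega^{-1}\int_E\Omega\,d\operatorname{vol}. \tag{4.2}$$

We now average (4.2) over $F$. By Fubini's theorem it suffices to estimate both integrands at a fixed $z$, where $\Omega=(\delta+q)R^{-2m}\det M$.

Let $C_1\ge4$ be an absolute constant for which Lemma 2.3(a) applies. By parts (a), (b) and (c) of that lemma, except with probability $2e^{-4j}+(C\nu^{-2}K^{-4})^j$, the event $\mathcal B$ does not occur and

$$\max\{R,B\}\le C_1,\qquad\det M\ge(\nu^2e^{-5})^j.$$

In that case $z\in D_0$. Since $q\ge R^2/B^2$, we also have

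$$\Omega\ge\frac{\det M}{B^2R^{2m-2}}\ge\omega:=\big(\nu^2e^{-5}C_1^{-2}\big)^j.$$

With this choice of $\omega$, the first term of (4.2) has mean at most $2e^{-4j}+(C/C_0^6)^j$.

If $z\in E$, then $\mathcal B$ occurs, because $K\le\kappa/4$. Also $\kappa^{-8}\le R\le\kappa$ and $\delta+q\le2\kappa^4$. By Lemma 2.3(b) and (d),

$$\mathbb E[\Omega(z)\mathbf 1_{\{z\in E\}}]\le\kappa^5(C\nu^{-4}K^{-4})^j.$$

Finally, $\kappa^{a+16}\le K^j$, because $k\ge8(a+16)$. So the second term of (4.2) has mean at most

$$(C\nu^{-6}K^{-3})^j=(C/C_0^6)^j.$$

For large $C_0$, the sum of the two means is at most $e^{-2j}$. ∎

### 4.3. Proof of Theorem 3.1

Assume the event of Lemma 4.2, and let $\{x_n\}$ be admissible.

*The iterates up to $n_*$.* Put $\Delta_n=\operatorname{dist}(x_n,z_n)$, so that $\Delta_0=0$. If $n<\min\{n_1,n_*\}$ and $\Delta_n\le\kappa^{-a}$, then (2.7) and Lemma 4.1(b) give

$$\Delta_{n+1}\le(1+\kappa^ah)\Delta_n+4\sqrt d\,\lambda h.$$

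Since $hL\le2\kappa^6$, induction and (3.1) yield

$$\Delta_n\le8\sqrt d\,\lambda\kappa^6\exp(2\kappa^{a+6})\le\kappa^{-a}\qquad(n\le\min\{n_1,n_*\}).$$

If $n_*>n_1$, Lemma 2.1 would give $R(x_{n_1})\le\kappa^{-7}+\kappa^{1-a}\le\kappa^{-6}$, contrary to the definition of $n_*$. Thus

$$n_*\le n_1\le L\le2\kappa^6d/\tau,$$

and $x_0,\dots,x_{n_*}$ lie within distance $2\kappa^{-4}$ of $D_0$.

*The iterates after $n_*$.* Write $R_n=R(x_n)$. We show by induction that, for $n\ge n_*$, the point $x_n$ lies within $3\kappa^{-4}$ of $D_0$ and $R_n\le\kappa^{-6}$.

Assume this up to the index $n$. Use (2.5) at $z=x_n/\|x_n\|$ with $h_n=\tau_n/d\le1/2$. Then $q\le\kappa^2R_n^2$ and $\delta+q\le1$, so

$$\frac{\tau_n}{1+d\kappa^2R_n^2}\le\gamma_n=\frac{\tau_n}{1+(d-\tau_n)q}\le1. \tag{4.3}$$

Since $h_n\le\gamma_n(\delta+q)$, we also have

$$h_n\|P(z)z\|\le\gamma_n\|p\|\le\kappa\gamma_nR_n. \tag{4.4}$$

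By (2.6), (2.7) and (4.4), the geodesic from $\Phi_{h_n}x_n$ to $x_{n+1}$ stays within $\kappa^{-3}$ of $D_0$. Lemma 2.1 and the same three estimates give

$$R_{n+1}\le\Big(1-\gamma_n+\gamma_n\big(2\kappa^3R_n+4\kappa^2\sqrt d\,\lambda_n\big)\Big)R_n\le(1-\gamma_n/2)R_n, \tag{4.5}$$

and

$$\max\Big\{\operatorname{dist}(x_n,x_{n+1}),\ \frac{\|x_{n+1}-x_n\|}{\|x_n\|}\Big\}\le2\kappa\gamma_nR_n\le4\kappa(R_n-R_{n+1}). \tag{4.6}$$

The right sides of (4.6) sum to at most $4\kappa^{-5}\le\kappa^{-4}$. This completes the induction.

All iterates therefore belong to $D_1$. For unit $z$, the $m$-th singular value of $F'(z)$ is at least $\sqrt d\,\sigma(z)$. Homogeneity now gives (a).

By (4.6), $\{x_n\}$ is a Cauchy sequence with a nonzero limit $x^*$. Also $\|x_i\|\le2\|x_n\|$ for $i\ge n\ge n_*$, so summing (4.6) gives the error bound in (b). By (4.3) and (4.5), $R_n\to0$, and hence $F(x^*)=0$. Since $D_1$ is closed, $F'(x^*)$ has rank $m$. This proves (b).

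By (4.3) and (4.5), passing from $R_n\le t$ to $R_n\le t/2$ takes at most $1+2(1+d\kappa^2t^2)/\tau'$ steps. Summing over $t=2^{-i}\kappa^{-6}$ shows that $C(d+\log(1/\varepsilon))/\tau'$ steps suffice to reach $\varepsilon$. This proves (c).

Under the hypotheses of (d), the same count gives $R_n\le1/d$ after at most $Cd\le C_0d$ steps beyond $n_*$. From then on,

$$1-\gamma_n\le d\kappa^2R_n^2\le\kappa^2R_n,$$

and (4.5) yields $R_{n+1}\le(\kappa^2+2\kappa^3+1)R_n^2\le\kappa^4R_n^2$. Since $\kappa^4R_n\le1/2$, a further $i$ steps reduce the relative residual to at most $2^{-2^i}$. This proves (d). ∎

### 4.4. Proofs of Corollaries 3.2 and 3.3

If $d\ge\kappa^{C_0}$, then (1.2) is admissible with $\tau=\tau'=1$ and $\lambda_n=0$. Parts (a), (b) and (d) of Theorem 3.1 give Corollary 3.2.

For Corollary 3.3, use the same parts together with $d/\tau\le d\kappa^{C_0}$. A dense system and its Jacobian can be evaluated in $O(N)$ operations [8, Chapter 16]. The minimum norm solution of the linear system costs $O(m^2j)$ operations, which is $O(N)$ because $N\ge mj^2/2$. ∎

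## 5. Examples

**Example 5.1.** *The exceptional set cannot be removed.* Let $F\ne0$ be homogeneous of degree $d$, and let $z$ maximize $\|F\|$ on the unit sphere. The Lagrange condition reads $F'(z)^*F(z)=d\|F(z)\|^2z$, so $P(z)z=z$. Method (1.2) started at $z$ produces $x_n=(1-1/d)^nz$. It converges to the singular solution $0$ and never reduces the relative residual.

The perturbation cannot be removed either: the system consisting of the $d$-th power of one coordinate has no regular solution.

**Example 5.2.** *The role of the complex field.* Let $m=1$ and $F(x)=x^{\mathsf T}x$. Write $x_0=e^{i\phi}(v_0+iw_0)$ with real orthogonal vectors satisfying $\|w_0\|\le\|v_0\|$. Method (1.2) preserves this form, with

$$v_{n+1}=(1-R_n/2)v_n,\qquad w_{n+1}=(1+R_n/2)w_n,\qquad R_n=\frac{1-t_n^2}{1+t_n^2},$$

where $t_n=\|w_n\|/\|v_n\|$. Hence

$$t_{n+1}=\frac{3t_n+t_n^3}{1+3t_n^2},\qquad t_n=\tanh\big(3^n\operatorname{artanh}t_0\big)\quad(t_0<1).$$

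So $R_n\to0$ unless $x_0$ is a complex multiple of a real vector.

Over the reals this form is positive definite. For small fixed $\nu$ it remains so, with high probability, after the real analogue of the perturbation (2.1). There is then no nonzero real solution, so the real analogue of Theorem 3.1 is false.

**Example 5.3.** *Failure of the Kantorovich condition.* Let $\bar F=0$, $d\ge3$ and $m\ge j/2$. Since $F''(x_0)[x_0,\cdot]=(d-1)F'(x_0)$, every Lipschitz constant $\Lambda$ of $F'(x_0)^\dagger F'$ near $x_0$ is at least $d-1$. By (1.6) and Lemma 2.2,

$$\Lambda\,\|F'(x_0)^\dagger F(x_0)\|\ge(1-\delta)\sqrt{\frac q{\delta+q}},$$

and the right side exceeds $1/2$ when $q\ge1/2$. Here $q=f^*M^{-1}f$ is a quotient of independent Gamma variables with parameters $m$ and $j-m$, so $\Pr(q\ge1/2)\to1$ as $j\to\infty$. Thus the Kantorovich condition $\Lambda\|F'(x_0)^\dagger F(x_0)\|\le1/2$ fails at a typical initial point, while Theorem 3.1 applies.

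## 6. Conclusion

For Gaussian perturbations of complex homogeneous systems of a common degree, with $m\le\alpha j$ and $j-m\ge C_0$, the Gauss-Newton method does not need a good initial guess. With the step sizes and forcing terms of (3.1), it converges with high probability from a random point to a nonzero regular solution. The iteration count is independent of the dimensions, and for large degree no damping is required.

The constants are very large, and we have not tried to optimize them. We do not know whether damping is necessary for small degree, or whether the exponential dependence on $1/(1-\alpha)$ can be made polynomial.
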